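\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mix}{mix}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Time-Inconsistent Controlled Markov Chains with Distribution-Dependent Costs: Global Existence and a Sharp Uniqueness Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

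\begin{abstract}
We study closed-loop equilibria for controlled Markov chains whose cost is time-inconsistent and distribution-dependent. Rates and costs are bounded, the control cost is separated from a Lipschitz interaction, and the minimizing rates are Lipschitz in the continuation value. For finitely many states, Mei and Yin obtained existence and uniqueness under a smallness condition. We prove existence on every finite horizon, for finitely or countably many states, and uniqueness for $T<T^*$. Here $T^*$ is the first zero of a function determined by a linear Volterra system built from bounds on the data. This horizon cannot be improved, provided the bound on the disagreement between two decision dates is at least proportional to their distance. For each $T>T^*$, the same bounds are then met by a four-state model with at least three equilibria, and by a Lasry--Lions monotone model with a continuum of equilibria. For each positive, locally Lipschitz discount function with decreasing impatience, we also find the sharp horizon among the models with that discount and prescribed bounds. Without terminal cost, it is infinite exactly when an explicit inequality for Laplace transforms has a solution.
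\end{abstract}

\paragraph{Keywords} time-inconsistency, mean-field equilibrium, Markov chain, uniqueness horizon, non-exponential discounting.

\section{Introduction}

When the cost of a control problem depends on the date at which it is evaluated, as under non-exponential discounting, a plan that is optimal today need not be optimal tomorrow. Following Strotz \cite{Strotz}, one then seeks a strategy that cannot be improved by a short deviation at any date. In continuous time such closed-loop equilibria are described by a nonlocal Hamilton--Jacobi (HJ) equation \cite{EL,Yong}. If the cost also depends on the law of the state, this equation is coupled with a forward equation, as in the theory of mean-field games \cite{HMC,LL}.

Mei and Yin \cite{MY} formulated the coupled problem for finite-state Markov chains. Their main theorem gives a unique equilibrium when $\kappa_1\kappa_2\kappa_3T<1$, where $T$ is the horizon, $\kappa_1$ and $\kappa_2$ are Lipschitz constants, and $\kappa_3$ comes from Gronwall's inequality. They also asked about countable state spaces and about delay. Later work treats diffusions \cite{MZ}, discrete time \cite{BW}, and linear-quadratic models in Hilbert spaces \cite{Qian}. For nondegenerate diffusions with controlled drift, relaxed equilibria exist on every finite horizon, by results of Bayraktar, Wang, Yu and Zhang \cite{BWYZ} and of Wang and Zhou \cite{WZ}. The contraction result in \cite{BWYZ} concerns the entropy-regularized problem, and it requires a short horizon and a weak terminal interaction.

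Uniqueness is better understood for time-consistent games. With finitely many states it holds for short horizons or under Lasry--Lions monotonicity \cite{CF,GMS}, and it can fail otherwise \cite{HL}; see \cite{BF} for diffusions. A large exponential discount also gives uniqueness \cite{CC}. The work closest to ours in method is that of Yan, Ayd{\i}n and Ba\c{s}ar \cite{YAB}, on regularized finite-state games with exponential discounting. They majorize the best-response iteration by a positive operator and obtain sufficient conditions for contraction, including one that does not involve the horizon. Their rates may depend on the distribution, while ours, as in \cite{MY}, do not.

In this paper we determine how far the theorem of \cite{MY} extends. Under boundedness, separation and Lipschitz hypotheses of the type used there, existence needs no smallness condition, and the state space may be countable. No Lyapunov or tightness hypothesis is added, because Lipschitz continuity of the minimizing rates already forces the admissible rates to be tight. For uniqueness we use five bounds on the data, which we call a profile. They measure the sensitivity of the rates, the mixing of the chain, the running and terminal interactions, and the disagreement between two decision dates. The profile determines a time $T^*\in(0,\infty]$, and for $T<T^*$ the equilibrium is unique and the two-step iteration of \cite{MY} converges to it (Theorem \ref{main}).

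The main point is that this condition is also necessary, apart from the endpoint $T=T^*$, if uniqueness is to hold for all models with the given profile. We prove this whenever the disagreement bound is at least proportional to the distance between the two dates (Theorem \ref{sharp}). Under the same proviso, requiring the costs of every decision date to be Lasry--Lions monotone does not lengthen the horizon. We then fix a discount function with decreasing impatience and find the sharp horizon among the models that use it (Theorem \ref{disc}). Without terminal cost, this gives a necessary and sufficient condition for uniqueness throughout the class on all horizons (Theorem \ref{laplace}). To our knowledge, exact thresholds of this kind were not known for time-inconsistent mean-field problems. They concern classes of models, and an individual model may have a unique equilibrium beyond $T^*$.

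Section \ref{sec:pre} collects notation and estimates for the chain. Section \ref{sec:eq} proves existence and uniqueness, and Section \ref{sec:sharp} proves sharpness. Section \ref{sec:disc} treats discounted costs, and Section \ref{sec:end} contains some closing remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The state space $M$ is either $\{1,\dots,m\}$ with $m\ge2$, or $\{1,2,\dots\}$. Let $\cM$ be the space of bounded functions on $M$ with the supremum norm $\|\cdot\|$, and let $\cP\subset\ell^1(M)$ be the set of probability measures. For $h\in\cM$ and $\eta\in\ell^1(M)$ put
\[
\osc(h)=\sup h-\inf h,\qquad \tv{\eta}=\frac12\sum_i|\eta(i)|,\qquad \ip{\eta}{h}=\sum_i\eta(i)h(i).
\]
If $\eta$ has total mass zero, then $\tv\eta=\sup\{\ip\eta h:\osc(h)\le1\}$. A \emph{flow} is an element of $C([0,T],\cP)$. We write $D([0,T],\cM)$ for the Banach space of c\`adl\`ag (right-continuous with left limits) $\cM$-valued paths, with the uniform norm. Vectors and matrices are integrated entry by entry.

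We often use the following \emph{comparison principle}. If $k\ge0$, all functions are bounded and measurable, and
\[
\phi_t\le h_t+\int_t^Tk_{t,s}\phi_s\,ds,\qquad \bar\phi_t\ge h_t+\int_t^Tk_{t,s}\bar\phi_s\,ds,
\]
then $\phi\le\bar\phi$. This is Gronwall's inequality applied to $(\phi-\bar\phi)^+$.

\subsection{Controlled Markov Chain}

Let $U$ be a metric space and let $U_t(i)\subset U$ be the nonempty set of admissible actions at time $t$ in state $i$. For $v\in U_t(i)$, the row $q_t^v(i,\cdot)$ has sum zero and nonnegative off-diagonal entries.

\medskip\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(A1)] There is a constant $K$ with $|q_t^v(i,i)|\le K$ for all $t$, $i$ and $v\in U_t(i)$.
\item[(A2)] If $t_n\downarrow t$, $v_n\in U_{t_n}(i)$ and $v_n\to v\in U_t(i)$, then $q_{t_n}^{v_n}(i,\cdot)\to q_t^v(i,\cdot)$ in $\ell^1(M)$.
\end{itemize}

A \emph{strategy} is a map $(t,i)\mapsto\pi_t(i)\in U_t(i)$ that is c\`adl\`ag in $t$ for each $i$. Strategies that differ only at $t=T$ are identified. The generator $Q_t^\pi(i,j)=q_t^{\pi_t(i)}(i,j)$ has right-continuous rows.

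Any Borel family of generators $Q_t$ with $|Q_t(i,i)|\le K$ has stochastic transition matrices $P_{t,s}$, given by the Peano--Baker series. For bounded Borel $c$, the unique bounded solution of $-\dot u_t=Q_tu_t+c_t$, $u_T=h$, is
\begin{equation}\label{duhamel}
u_t=P_{t,T}h+\int_t^TP_{t,s}c_s\,ds.
\end{equation}
The analogous formula holds for the forward equation in $\ell^1(M)$. Differential equations are understood in integrated form. We write $P^\pi$ for the transition matrices of $Q^\pi$, and $\mu_t^{\rho,\pi}=\rho P_{0,t}^\pi$ for the solution of $\dot\mu_t=\mu_tQ_t^\pi$, $\mu_0=\rho$.

Mixing is measured by the continuous-time version of Dobrushin's coefficient \cite{Dob},
\[
\mix(Q)=\inf_{i\ne k}\Big\{Q(i,k)+Q(k,i)+\sum_{j\ne i,k}\min\{Q(i,j),Q(k,j)\}\Big\}.
\]
It is a nonnegative concave function of the generator $Q$. The next lemma is classical.

\begin{lemma}\label{mixing}
If $\mix(Q_t)\ge\lambda$ for all $t$, then for $t\le s$, $h\in\cM$ and $\eta$ of mass zero,
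\[
\osc(P_{t,s}h)\le e^{-\lambda(s-t)}\osc(h),\qquad \tv{\eta P_{t,s}}\le e^{-\lambda(s-t)}\tv\eta.
\]
\end{lemma}

\begin{proof}
On an interval of length $\delta\le1/(2K)$, the transition matrix is $I+\delta\tilde Q+O(\delta^2)$, where $\tilde Q$ is the time average of $Q$. By concavity $\mix(\tilde Q)\ge\lambda$. Hence the entrywise minimum of any two rows of the stochastic matrix $I+\delta\tilde Q$ has mass at least $\delta\lambda$, and this matrix multiplies $\osc$ by at most $1-\delta\lambda$. The remainder annihilates constants, so it contributes $O(\delta^2)\osc(h)$. Multiplying over a partition of $[t,s]$ and letting $\delta\to0$ gives the first bound. The second follows by duality.
\end{proof}

\begin{lemma}\label{forward}
Under Assumption {\rm(A)}, if $\mix(Q_t^\pi)\ge\lambda$ for all $t$, then
\[
\tv{\mu_t^{\rho,\pi}-\mu_t^{\tilde\rho,\tilde\pi}}\le e^{-\lambda t}\tv{\rho-\tilde\rho}
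+\int_0^te^{-\lambda(t-s)}\sup_i\tv{(Q_s^\pi-Q_s^{\tilde\pi})(i,\cdot)}\,ds.
\]
\end{lemma}

\begin{proof}
The difference $\eta$ of the two flows solves $\dot\eta_t=\eta_tQ_t^\pi+\mu_t^{\tilde\rho,\tilde\pi}(Q_t^\pi-Q_t^{\tilde\pi})$. Both $\eta_0$ and the source term have mass zero. Apply variation of constants and Lemma \ref{mixing}.
\end{proof}

\section{Existence and Uniqueness of Equilibria}\label{sec:eq}

We first define equilibria and solve the problem against a given flow. We then introduce the critical horizon and prove the main theorem.

\subsection{Definition of the Equilibrium}

Fix a locally Lipschitz function $\beta:[0,\infty)\to[0,\infty)$ with $\beta(0)=1$. The decision maker at date $\tau$ has a terminal cost $g_\tau(i;\rho)$ and, for $t\ge\tau$, a running cost
\[
f_{\tau,t}(i,v;\rho)=\bar f_{\tau,t}(i;\rho)+\beta(t-\tau)\Psi_t(i,v).
\]
We regard $\bar f_{\tau,t}(\rho)$, $g_\tau(\rho)$ and $\Psi_t^\pi=\Psi_t(\cdot,\pi_t(\cdot))$ as elements of $\cM$.

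\medskip\noindent{\bf Assumption (B)}
\begin{itemize}
\item[(B1)] $|\Psi|\le K$ on admissible actions, and $\Psi_{t_n}(i,v_n)\to\Psi_t(i,v)$ along the sequences in (A2).
\item[(B2)] The functions $\bar f$ and $g$ are bounded, and Lipschitz in $\rho$ uniformly in the other variables. The function $\bar f$ is Borel in $t$.
\item[(B3)] For $h\in\cM$, the function $v\mapsto\Psi_t(i,v)+\ip{q_t^v(i,\cdot)}{h}$ has a unique minimizer $\psi_t[h](i)$ in $U_t(i)$. If $\theta\in D([0,T],\cM)$, then $\psi[\theta]:=(\psi_t[\theta_t])_{t\le T}$ is a strategy. Let $Q_t[h]$ and $\Psi_t[h]$ be the generator and the control cost under $\psi_t[h]$. There is $\kappa>0$ such that, for all $t,i,h,h'$,
\begin{equation}\label{sens}
\tv{(Q_t[h]-Q_t[h'])(i,\cdot)}\le\kappa\osc(h-h').
\end{equation}
\end{itemize}

\noindent{\bf Assumption (C)} For fixed $t$ and $\rho$, the maps $\tau\mapsto\bar f_{\tau,t}(\rho)$ and $\tau\mapsto g_\tau(\rho)$ are c\`adl\`ag in $\cM$.

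\medskip
A \emph{model} consists of a horizon $T$ and data satisfying (A), (B) and (C).

\begin{remark}
The setting of \cite{MY} is $M$ finite and $\beta\equiv1$. There $q$ is Lipschitz in $v$, while $\psi$ is Lipschitz in $h$ and continuous in $t$. This gives (B3), because $\psi_t[h]$ is unchanged when a constant is added to $h$. Our only requirements not listed in \cite{MY} are the regularity of $\Psi$ and the measurability of $\bar f$ in $t$. Right-continuity of the running cost is used tacitly in the verification argument there.
\end{remark}

For a strategy $\pi$, a flow $\nu$ and $\tau\le t$, define $J_{\tau,t}(\pi;\nu)\in\cM$ by
\begin{equation}\label{cost}
J_{\tau,t}(\pi;\nu)=\int_t^TP_{t,s}^\pi\big(\bar f_{\tau,s}(\nu_s)+\beta(s-\tau)\Psi_s^\pi\big)ds+P_{t,T}^\pi g_\tau(\nu_T).
\end{equation}

\begin{definition}\label{defeq}
A strategy $\pi$ is \emph{locally optimal against} $\nu$ if, for all $t<T$, $i\in M$ and strategies $\pi'$,
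\[
\liminf_{\e\downarrow0}\frac{J_{t,t}(\pi^\e;\nu)(i)-J_{t,t}(\pi;\nu)(i)}{\e}\ge0,
\]
where $\pi^\e$ equals $\pi'$ on $[t,t+\e)$ and $\pi$ elsewhere. It is an \emph{equilibrium from} $\rho\in\cP$ if it is locally optimal against $\mu^{\rho,\pi}$.
\end{definition}

This is the notion of \cite{MY}. The proof of Lemma \ref{char} shows that it is unchanged if $\liminf$ is replaced by $\limsup$, or if $\pi'$ may depend on $\e$.

\subsection{Local Optimality against an {\it a Priori} Flow}

By \eqref{duhamel}, the function $\Theta_{\tau,t}=J_{\tau,t}(\pi;\nu)$ is the bounded solution of
\begin{equation}\label{back}
-\partial_t\Theta_{\tau,t}=\bar f_{\tau,t}(\nu_t)+\beta(t-\tau)\Psi_t^\pi+Q_t^\pi\Theta_{\tau,t},\qquad \Theta_{\tau,T}=g_\tau(\nu_T).
\end{equation}
It is bounded by a constant $R$ and is Lipschitz in $t$, uniformly in $\tau,\pi,\nu$. The equilibrium HJ equation of \cite{MY,Yong} is \eqref{back} together with $\pi_t=\psi_t[\Theta_{t,t}]$. To count equilibria, we need this equation to be necessary as well as sufficient.

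\begin{lemma}\label{char}
Under Assumptions {\rm(A), (B), (C)}, the path $\theta_t=J_{t,t}(\pi;\nu)$ belongs to $D([0,T],\cM)$. The strategy $\pi$ is locally optimal against $\nu$ if and only if $\pi=\psi[\theta]$.
\end{lemma}

\begin{proof}
For $\tau<\tau'$, comparing both terms with $\Theta_{\tau,\tau'}$ gives
\[
\|\theta_\tau-\theta_{\tau'}\|\le C(\tau'-\tau)+\int_{\tau'}^T\|\bar f_{\tau,s}(\nu_s)-\bar f_{\tau',s}(\nu_s)\|\,ds+\|g_\tau(\nu_T)-g_{\tau'}(\nu_T)\|.
\]
By (C) and dominated convergence, the right side tends to zero when $\tau'\downarrow\tau$, and also when $\tau$ and $\tau'$ approach a common limit strictly from below. Thus $\theta$ is c\`adl\`ag.

Subtracting the equations \eqref{back} for $\pi^\e$ and $\pi$, we obtain
\[
J_{t,t}(\pi^\e;\nu)-\theta_t=\int_t^{t+\e}P_{t,s}^{\pi'}\Big(\beta(s-t)(\Psi_s^{\pi'}-\Psi_s^\pi)+(Q_s^{\pi'}-Q_s^\pi)\Theta_{t,s}\Big)ds.
\]
As $s\downarrow t$ we have $P^{\pi'}_{t,s}\to I$, $\beta(s-t)\to1$ and $\|\Theta_{t,s}-\theta_s\|\to0$. Hence, uniformly in $\pi'$, the right side is
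\[
\int_t^{t+\e}N_s\,ds+o(\e),\qquad N_s=(\Psi_s^{\pi'}+Q_s^{\pi'}\theta_s)-(\Psi_s^\pi+Q_s^\pi\theta_s).
\]
If $\pi=\psi[\theta]$, then $N\ge0$, so $\pi$ is locally optimal. Conversely, let $\pi$ be locally optimal and take $\pi'=\psi[\theta]$. Since $N_s(i)$ is right-continuous, $N_t(i)\ge0$. So $\pi_t(i)$ is a minimizer in (B3), and it equals $\psi_t[\theta_t](i)$.
\end{proof}

The next lemma is an envelope estimate. It shows that a change of action matters only to the extent that the evaluating date and the acting date disagree.

\begin{lemma}\label{envelope}
Assume {\rm(A)} and {\rm(B)}. Fix $t$, a number $\varrho\ge0$ and $h_0,h_1,k_0,k_1\in\cM$. Put $h_r=(1-r)h_0+rh_1$, $\bar Q=\int_0^1Q_t[h_r]\,dr$ and
\[
E=\big(\varrho\Psi_t[h_1]+Q_t[h_1]k_1\big)-\big(\varrho\Psi_t[h_0]+Q_t[h_0]k_0\big)-\bar Q(k_1-k_0).
\]
Then $\|E\|\le\kappa\osc(h_1-h_0)\max_{r\in\{0,1\}}\osc(k_r-\varrho h_r)$.
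\end{lemma}

\begin{proof}
Fix $i$, and write $q_r=Q_t[h_r](i,\cdot)$, $c_r=\Psi_t[h_r](i)$ and $k_r=(1-r)k_0+rk_1$. Minimality at $h_r$ and at $h_{r'}$, followed by \eqref{sens}, gives
\[
0\le c_{r'}-c_r+\ip{q_{r'}-q_r}{h_r}\le\ip{q_{r'}-q_r}{h_r-h_{r'}}\le\kappa\osc(h_1-h_0)^2(r'-r)^2.
\]
Therefore the increment of $\varrho c_r+\ip{q_r}{k_r}$ between $r$ and $r'>r$ equals
\[
\ip{q_{r'}-q_r}{k_r-\varrho h_r}+(r'-r)\ip{q_{r'}}{k_1-k_0}+O((r'-r)^2).
\]
By \eqref{sens} and the convexity of $\osc$, the absolute value of the first term is at most $r'-r$ times the asserted bound. Sum over a partition of $[0,1]$ and let its mesh tend to zero. The sum of the second terms converges to $\bar Q(k_1-k_0)(i)$.
\end{proof}

Let $\theta,\tilde\theta\in D([0,T],\cM)$, let $\nu,\tilde\nu$ be flows, and put $\Theta=J(\psi[\theta];\nu)$ and $\tilde\Theta=J(\psi[\tilde\theta];\tilde\nu)$. The generators
\[
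\bar Q_s=\int_0^1Q_s[(1-r)\tilde\theta_s+r\theta_s]\,dr
\]
have right-continuous entries. Let $\bar P$ denote their transition matrices. Subtracting the equations \eqref{back}, and using Lemma \ref{envelope} and \eqref{duhamel}, we get
\begin{equation}\label{identity}
\begin{split}
\Theta_{t,t}-\tilde\Theta_{t,t}={}&\bar P_{t,T}\big(g_t(\nu_T)-g_t(\tilde\nu_T)\big)\\
&+\int_t^T\bar P_{t,s}\big(\bar f_{t,s}(\nu_s)-\bar f_{t,s}(\tilde\nu_s)+E_{t,s}\big)ds,
\end{split}
\end{equation}
where
\begin{equation}\label{error}
\|E_{t,s}\|\le\kappa\osc(\theta_s-\tilde\theta_s)\max\big\{\osc(\Theta_{t,s}-\beta(s-t)\theta_s),\ \osc(\tilde\Theta_{t,s}-\beta(s-t)\tilde\theta_s)\big\}.
\end{equation}
This gives the following extension of the solvability result for the HJ equation in \cite{MY}.

\begin{proposition}\label{response}
Under Assumptions {\rm(A), (B), (C)}, for each flow $\nu$ there is a unique $\theta^\nu\in D([0,T],\cM)$ with $\theta_t^\nu=J_{t,t}(\psi[\theta^\nu];\nu)$ for all $t$. The strategy $\pi^\nu=\psi[\theta^\nu]$ is the only one that is locally optimal against $\nu$.
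\end{proposition}

\begin{proof}
By Lemma \ref{char}, the map $(\mathcal T\theta)_t=J_{t,t}(\psi[\theta];\nu)$ sends $D([0,T],\cM)$ into its closed ball of radius $R$. On this ball, \eqref{identity} and \eqref{error} give
\[
\|(\mathcal T\theta)_t-(\mathcal T\tilde\theta)_t\|\le C\int_t^T\|\theta_s-\tilde\theta_s\|\,ds.
\]
So $\mathcal T^n$ has Lipschitz constant at most $(CT)^n/n!$, and $\mathcal T$ has a unique fixed point. The last assertion follows from Lemma \ref{char}.
\end{proof}

\subsection{The Critical Horizon}

A \emph{profile} is a tuple $(\kappa,\lambda,L,G,\omega)$. Here $\kappa>0$ and $\lambda\ge0$ are constants, and $L(x,y)$, $G(x)$, $\omega(x,y)$ are nonnegative continuous functions defined for $0\le y\le x<\infty$. The variables $x$ and $y$ measure the time that remains. Once $T$ is fixed, subscripts denote calendar time:
\[
L_{\tau,s}=L(T-\tau,T-s),\qquad G_\tau=G(T-\tau),\qquad \omega_{\tau,s}=\omega(T-\tau,T-s).
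\]

\begin{definition}
A model \emph{has the profile} $(\kappa,\lambda,L,G,\omega)$ if \eqref{sens} holds and, for all $\tau\le s$, $\rho,\tilde\rho\in\cP$, strategies $\pi$ and flows $\nu$,
\begin{gather}
\mix(Q_s^\pi)\ge\lambda,\label{P1}\\
\osc(\bar f_{\tau,s}(\rho)-\bar f_{\tau,s}(\tilde\rho))\le L_{\tau,s}\tv{\rho-\tilde\rho},\quad
\osc(g_\tau(\rho)-g_\tau(\tilde\rho))\le G_\tau\tv{\rho-\tilde\rho},\label{P2}\\
\osc\big(J_{\tau,s}(\pi;\nu)-\beta(s-\tau)J_{s,s}(\pi;\nu)\big)\le\omega_{\tau,s}.\label{P3}
\end{gather}
\end{definition}

Every model has a profile, for instance one with $\lambda=0$ and constant $L,G,\omega$. The kernel $\omega$ bounds the disagreement between the dates $\tau$ and $s$ about what happens after $s$. It can be estimated from the costs by \eqref{cost} and Lemma \ref{mixing}, as in \eqref{discprofile} below. For exponential discounting one can take $\omega=0$.

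To a profile we attach the linear Volterra system
\begin{equation}\label{ab}
\left\{\begin{aligned}
a(x)&=e^{-\lambda x}G(x)+\int_0^xe^{-\lambda(x-y)}\big(L(x,y)b(y)+2\kappa\,\omega(x,y)a(y)\big)dy,\\
b'(x)&=\lambda b(x)-\kappa a(x),\qquad b(0)=1.
\end{aligned}\right.
\end{equation}
It has a unique continuous solution on $[0,\infty)$. The \emph{critical horizon} is
\[
T^*=\inf\{x>0:b(x)=0\}\in(0,\infty].
\]
In calendar time, $a_t=a(T-t)$ and $b_t=b(T-t)$ satisfy
\begin{equation}\label{abt}
\left\{\begin{aligned}
a_t&=e^{-\lambda(T-t)}G_tb_T+\int_t^Te^{-\lambda(s-t)}\big(L_{t,s}b_s+2\kappa\,\omega_{t,s}a_s\big)ds,\\
\dot b_t&=-\lambda b_t+\kappa a_t,\qquad b_T=1.
\end{aligned}\right.
\end{equation}

\begin{example}
Let $L,G,\omega$ be constant. As long as $b>0$, the ratio $p=a/b$ solves
\[
p'=\kappa p^2+2(\kappa\omega-\lambda)p+L,\qquad p(0)=G,
\]
and $b(x)=\exp\int_0^x(\lambda-\kappa p)$. So $T^*$ is the explosion time of $p$. That is,
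\[
T^*=\int_G^\infty\frac{dp}{\kappa p^2+2(\kappa\omega-\lambda)p+L}
\]
if the denominator is positive on $[G,\infty)$, and $T^*=\infty$ otherwise. For $G=0<L$, we have $T^*=\infty$ exactly when $\lambda\ge\kappa\omega+\sqrt{\kappa L}$.
\end{example}

\begin{lemma}\label{backward}
Let a model have the profile $(\kappa,\lambda,L,G,\omega)$. For two flows $\nu,\tilde\nu$, put $A_t=\osc(\theta_t^\nu-\theta_t^{\tilde\nu})$ and $B_t=\tv{\nu_t-\tilde\nu_t}$. Then
\[
A_t\le e^{-\lambda(T-t)}G_tB_T+\int_t^Te^{-\lambda(s-t)}\big(L_{t,s}B_s+2\kappa\,\omega_{t,s}A_s\big)ds.
\]
\end{lemma}

\begin{proof}
Use \eqref{identity} with $\theta=\theta^\nu$ and $\tilde\theta=\theta^{\tilde\nu}$. Now $\theta_s=\Theta_{s,s}$ and $\tilde\theta_s=\tilde\Theta_{s,s}$, so \eqref{error} and \eqref{P3} give $\osc(E_{t,s})\le2\kappa\,\omega_{t,s}A_s$. By concavity $\mix(\bar Q_s)\ge\lambda$. The claim follows from Lemma \ref{mixing} and \eqref{P2}.
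\end{proof}

\subsection{Distribution-dependent Equilibrium}

For $\rho\in\cP$, define a map on flows by $\Gamma_\rho(\nu)=\mu^{\rho,\pi^\nu}$. Iterating it is the two-step recursion of \cite{MY}. By Proposition \ref{response}, $\nu\mapsto\pi^\nu$ is a bijection from the fixed points of $\Gamma_\rho$ onto the equilibria from $\rho$.

For countable $M$ we need compactness. The first step of the next proof uses many small perturbations placed where a gradient is small. This device is familiar from the study of smooth functions on $c_0$; compare \cite{Wells}.

\begin{lemma}\label{compact}
Under Assumptions {\rm(A)} and {\rm(B)}, for each $\rho\in\cP$ the set of all flows $\mu^{\rho,\pi}$ is relatively compact in $C([0,T],\ell^1(M))$.
\end{lemma}

\begin{proof}
The flows are uniformly Lipschitz in time, which settles the finite case. Let $M=\{1,2,\dots\}$, and write $\one_{>n}$ for the indicator of $\{j>n\}$.

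\emph{Step 1.} We show that, for fixed $t$ and $i$,
\begin{equation}\label{tight}
\lim_{n\to\infty}\ \sup_{v\in U_t(i)}\ip{q_t^v(i,\cdot)}{\one_{>n}}=0.
\end{equation}
Let $H(h)$ be the minimum value in (B3), and let $q[h]=Q_t[h](i,\cdot)$. Fix an integer $N\ge1$ and start from $h_0=0$, $n_0=i$. Given $h_l$ and $n_l$, choose $n_{l+1}>n_l$ with $\ip{q[h_l]}{\one_{>n_{l+1}}}\le1/N$, and set $h_{l+1}=h_l-N^{-1}\one_{>n_{l+1}}$. Test $H(h_l)$ with the minimizer for $h_{l+1}$. By \eqref{sens},
\[
H(h_{l+1})\ge H(h_l)-\frac1N\ip{q[h_{l+1}]}{\one_{>n_{l+1}}}\ge H(h_l)-\frac{1+\kappa}{N^2}.
\]
Put $h=h_{N^2}$ and $n=n_{N^2}$. Then $h\le0$, $h(i)=0$, and $h(j)=-N$ for $j>n$. Hence, for every $v\in U_t(i)$,
\[
-K-1-\kappa\le H(h)\le K-N\ip{q_t^v(i,\cdot)}{\one_{>n}}.
\]
As $N$ is arbitrary, \eqref{tight} follows.

\emph{Step 2.} Take a sequence of strategies $\pi^k$ and $\e>0$. For $n\ge i$, the function $r_n(t,i)=\sup_k\ip{Q_t^{\pi^k}(i,\cdot)}{\one_{>n}}$ is Borel in $t$, takes values in $[0,K]$, and tends to zero as $n\to\infty$. By dominated convergence there are integers $m_0<m_1<\cdots$ with
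\[
\ip\rho{\one_{>m_0}}\le\e,\qquad \sum_{i\le m_l}\int_0^Tr_{m_{l+1}}(t,i)\,dt\le\e.
\]
For each $k$, the forward equation shows that $y_l(t)=\ip{\mu_t^{\rho,\pi^k}}{\one_{>m_l}}$ satisfies
\[
y_{l+1}(t)\le2\e+K\int_0^ty_l(s)\,ds.
\]
By induction, $y_l(t)\le2\e e^{Kt}+(Kt)^l/l!$. So the measures $\mu_t^{\rho,\pi^k}$ are tight, uniformly in $k$ and $t$, and they lie in a compact subset of $\ell^1(M)$. The Arzel\`a--Ascoli theorem gives a convergent subsequence of the flows.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $M$ be finite or countable, and let Assumptions {\rm(A), (B), (C)} hold.
\begin{itemize}
\item[\rm(i)] Whatever the horizon $T<\infty$, there is an equilibrium from every $\rho\in\cP$.
\item[\rm(ii)] Suppose that the model has a profile with $T<T^*$. Then the equilibrium from each $\rho$ is unique. The map $\Gamma_\rho$ is a contraction with ratio $1-e^{-\lambda T}b(T)$ for the metric
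\[
d_b(\nu,\tilde\nu)=\max_{0\le t\le T}\frac{\tv{\nu_t-\tilde\nu_t}}{b(T-t)}.
\]
The equilibrium flows $\mu,\tilde\mu$ from $\rho,\tilde\rho$ satisfy
\[
\tv{\mu_t-\tilde\mu_t}\le\frac{b(T-t)}{b(T)}\tv{\rho-\tilde\rho}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix a profile of the model. In the notation of Lemma \ref{backward}, Lemma \ref{forward} and \eqref{sens} give
\begin{equation}\label{gamma}
\tv{\Gamma_\rho(\nu)_t-\Gamma_{\tilde\rho}(\tilde\nu)_t}\le e^{-\lambda t}\tv{\rho-\tilde\rho}+\kappa\int_0^te^{-\lambda(t-s)}A_s\,ds.
\end{equation}

(i) Lemma \ref{backward} and Gronwall's inequality give $\sup A\le C\sup B$, so $\Gamma_\rho$ is continuous. It maps the closed convex set $C([0,T],\cP)$ into itself, and its image is relatively compact by Lemma \ref{compact}. Schauder's theorem gives a fixed point.

(ii) Since $T<T^*$, we have $b_t>0$ on $[0,T]$, so $d_b$ is a complete metric. The comparison principle gives $a_t\ge0$. Thus $e^{\lambda t}b_t$ is nondecreasing, and $e^{\lambda t}b_t\le e^{\lambda T}$.

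Let $c=d_b(\nu,\tilde\nu)$, so that $B_t\le cb_t$. Lemma \ref{backward}, \eqref{abt} and the comparison principle yield $A_t\le ca_t$. Moreover $\kappa\int_0^te^{-\lambda(t-s)}a_s\,ds=b_t-e^{-\lambda t}b_0$. Hence \eqref{gamma} becomes
\begin{equation}\label{contract}
\tv{\Gamma_\rho(\nu)_t-\Gamma_{\tilde\rho}(\tilde\nu)_t}\le cb_t+e^{-\lambda t}\big(\tv{\rho-\tilde\rho}-cb_0\big).
\end{equation}
For $\rho=\tilde\rho$ the right side is at most $cb_t(1-e^{-\lambda T}b_0)$, and $b_0=b(T)>0$. This proves contraction and uniqueness. Finally take $\nu=\mu$ and $\tilde\nu=\tilde\mu$, and evaluate \eqref{contract} at a time where the maximum defining $c$ is attained. The left side is then $cb_t$, so $cb_0\le\tv{\rho-\tilde\rho}$.
\end{proof}

\begin{remark}
In \cite{MY}, the costs $\bar f,g$ take values in $[0,K_2]$ and are $K_3$-Lipschitz for the $\ell^1$ distance, and $\psi$ is $\kappa_2$-Lipschitz. Let $\kappa_1$ be the Lipschitz constant of $v\mapsto q^v_t(i,\cdot)$ in $\ell^1$. Such a model has the profile
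\[
\kappa=\kappa_1\kappa_2/4,\qquad\lambda=0,\qquad L=G=4K_3,\qquad\omega=2K_2(1+T).
\]
For $x\le T^*$ we have $b(x)\le1$, so $a(x)\le(G+Lx)e^{2\kappa\omega x}$ and $b(x)\ge1-\kappa x(G+Lx)e^{2\kappa\omega x}$. It follows that $T<T^*$ whenever
\[
\kappa_1\kappa_2\kappa_3T<1,\qquad \kappa_3=K_3(1+T)e^{\kappa_1\kappa_2K_2(1+T)T}.
\]
This is the condition of \cite{MY}, with an explicit value for the Gronwall constant that is left unspecified there.
\end{remark}

\begin{remark}
Theorem \ref{main} with $\lambda=0$ also covers delayed interaction. Let $\bar f_{\tau,s}$ depend on $(\nu_r)_{r\le s}$ and $g_\tau$ on $(\nu_r)_{r\le T}$. Assume the measurability in (B2) and Assumption (C) for each fixed flow, and the Lipschitz bounds for the uniform distance between these paths. In Lemma \ref{backward}, $B_s$ is then replaced by $\max_{r\le s}B_r$. In the proof of (ii) this is still at most $cb_s$, because $b_s$ is nondecreasing when $\lambda=0$. Nothing else changes.
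\end{remark}

\section{Sharpness of the Critical Horizon}\label{sec:sharp}

In this section we build models in which the estimates of Lemmas \ref{forward} and \ref{backward} are nearly attained at the same time.

By Gronwall's inequality, the solution $(a,b)$ of \eqref{abt} depends continuously, in the uniform norm, on $\lambda$, $L$, $G$ and $\omega$. For $L$ and $G$ we use uniform convergence. For $\omega$ it is enough that the kernels stay uniformly bounded and converge in the norm $\sup_t\int_t^T|\omega_{t,s}|\,ds$.

\begin{lemma}\label{tune}
Let $T>T^*$, and suppose that one of the functions $G(x)$, $L(x,y)$, $\omega(x,y)$ is positive for all $0\le y<x\le T$. Let $(a^\sigma,b^\sigma)$ solve \eqref{ab} with $(\sigma L,\sigma G)$ in place of $(L,G)$. Then $b^\sigma(T)<0$ for some $\sigma\in(0,1]$.
\end{lemma}

\begin{proof}
Suppose that $\sigma>0$ and that $b^\sigma$ has its first zero at $x_0\le T$. On $[0,x_0]$ the function $a^\sigma$ is nonnegative by comparison. It is not identically zero there, since otherwise $b^\sigma(x)=e^{\lambda x}$. The first equation of \eqref{ab} and the positivity hypothesis then give $a^\sigma(x_0)>0$. Hence
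\begin{equation}\label{transversal}
(b^\sigma)'(x_0)<0.
\end{equation}
In particular, the relatively open set $\Sigma=\{\sigma\in[0,1]:\min_{[0,T]}b^\sigma<0\}$ contains $1$. Let $\sigma_0=\inf\Sigma$. Since $b^0(x)=e^{\lambda x}$, continuity gives $\sigma_0>0$ and $\min_{[0,T]}b^{\sigma_0}=0$. By \eqref{transversal}, the first zero of $b^{\sigma_0}$ must be $T$, and $(b^{\sigma_0})'(T)<0$.

The map $\sigma\mapsto b^\sigma$ is continuous into $C^1[0,T]$. So there is $\delta>0$ such that, for $\sigma$ near $\sigma_0$, the function $b^\sigma$ is positive on $[0,T-\delta]$ and decreasing on $[T-\delta,T]$. Any such $\sigma\in\Sigma$ has $b^\sigma(T)<0$.
\end{proof}

\subsection{A Family of Controlled Chains}\label{sec:family}

Fix $T,\beta,\kappa,\lambda$, an integer $n\ge1$ and $\e\in(0,1]$. Let
\[
M=\{1,\dots,n\}\times\{-1,1\}\times\{-1,1\},\qquad U_t(i)=[-\e,\e],\qquad\Lambda=\lambda+4n\e.
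\]
Denote the second and third coordinates of a state $i$ by $X(i)$ and $Y(i)$. The interaction will act through $X$, and the disagreement between dates through $Y$. Let $X_k$ equal $X$ on the states with first coordinate $k$, and zero elsewhere. Let $\upsilon$ be the uniform law on $M$, and let $S$ be the projection of $\R$ onto $[-\e,\e]$.

Take continuous functions $\chi_1,\dots,\chi_n\ge0$ on $[0,T]$ with sum one, and write $\chi=(\chi_1,\dots,\chi_n)$. With $\delta_i$ the unit mass at $i$, define
\[
d_t^{\pm1}=\sum_k\chi_k(t)\big(\delta_{(k,-1,\pm1)}-\delta_{(k,1,\mp1)}\big),\qquad
q_t^v(i,\cdot)=\Lambda(\upsilon-\delta_i)+v\,d_t^{X(i)}.
\]
All off-diagonal rates are at least $\lambda/(4n)$, so \eqref{P1} holds. If $h=c+\frac12\sum_ku^kX_k+\frac12WY$ with $c,W\in\R$ and $u\in\R^n$, then
\begin{equation}\label{action}
\ip{q_t^v(i,\cdot)}{h}=-\Lambda(h(i)-c)+v\big(WX(i)-\chi(t)\cdot u\big).
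\end{equation}

Define $Z:\cP\to\R^n$ by $Z^k(\rho)=-\frac12\ip\rho{X_k}$. Then $\|Z(\rho)\|_1\le\frac12$ and $\|Z(\rho)-Z(\tilde\rho)\|_1\le\tv{\rho-\tilde\rho}$. Take maps $F_\tau:\R^n\to\R^n$ such that, for $\|z\|_1,\|z'\|_1\le\frac12$,
\begin{equation}\label{F}
\begin{gathered}
\|F_\tau(z)\|_\infty\le\e,\qquad\|F_\tau(z)-F_{\tau'}(z)\|_\infty\le\e|\tau-\tau'|,\\
\|F_\tau(z)-F_\tau(z')\|_\infty\le\|z-z'\|_1.
\end{gathered}
\end{equation}
The functions $\Phi_\tau(\rho)=\frac12\sum_kF_\tau^k(Z(\rho))X_k$ satisfy $\osc(\Phi_\tau(\rho)-\Phi_\tau(\tilde\rho))\le\tv{\rho-\tilde\rho}$.

Finally take continuous real functions $\ell_{\tau,t}$, $\ell_\tau$ and continuous $L^\circ_{\tau,t},G^\circ_\tau\ge0$. Put
\[
W_{\tau,t}=e^{-\Lambda(T-t)}\ell_\tau+\int_t^Te^{-\Lambda(s-t)}\ell_{\tau,s}\,ds,\qquad
w_{\tau,t}=W_{\tau,t}-\beta(t-\tau)W_{t,t}.
\]
The costs are
\begin{gather*}
\bar f_{\tau,t}(\rho)=\tfrac12\ell_{\tau,t}Y+L^\circ_{\tau,t}\Phi_\tau(\rho),\qquad
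g_\tau(\rho)=\tfrac12\ell_\tau Y+G^\circ_\tau\Phi_\tau(\rho),\\
\Psi_t(i,v)=\frac1{2\kappa}\big(v-\kappa W_{t,t}X(i)\big)^2.
\end{gather*}
The unique minimizer in (B3) is
\begin{equation}\label{minimizer}
\psi_t[h](i)=S\big(\kappa W_{t,t}X(i)-\kappa\ip{d_t^{X(i)}}{h}\big).
\end{equation}
Since $\tv{d_t^{\pm1}}=1$, inequality \eqref{sens} holds. So these data form a model, and \eqref{P2} holds with $L^\circ,G^\circ$. Adding constants makes $\bar f$ and $g$ nonnegative without changing the equilibria. For $\beta\equiv1$, the model then satisfies the hypotheses of \cite{MY} other than the smallness condition.

\begin{lemma}\label{reduce}
Let $(\alpha,z):[0,T]\to\R\times\R^n$ be a continuous solution of
\begin{equation}\label{reduced}
\left\{\begin{aligned}
\alpha_t&=e^{-\Lambda(T-t)}G^\circ_t\,\chi(t)\cdot F_t(z_T)
+\int_t^Te^{-\Lambda(s-t)}\big(L^\circ_{t,s}\,\chi(t)\cdot F_t(z_s)+2w_{t,s}v_s\big)ds,\\
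\dot z_t&=-\Lambda z_t+v_t\chi(t),\qquad v_t=S(\kappa\alpha_t),
\end{aligned}\right.
\end{equation}
with $z_0=Z(\rho)$. Then $\pi_t(i)=v_t$ is an equilibrium from $\rho$.
\end{lemma}

\begin{proof}
By \eqref{action}, $Z(\mu_t^{\rho,\pi})$ solves the same linear equation as $z_t$, so the two are equal. We look for the solution of \eqref{back}, with $\nu=\mu^{\rho,\pi}$, in the form
\[
\Theta_{\tau,t}=c_{\tau,t}+\tfrac12\sum_ku_{\tau,t}^kX_k+\tfrac12W_{\tau,t}Y.
\]
Note that $X=\sum_kX_k$, and that $\Psi_t^\pi$ equals $-v_tW_{t,t}X$ plus a constant function. Insert the ansatz and use \eqref{action}. The coefficients of $Y$ agree by the definition of $W$, and the constant terms determine $c$. The coefficients of the $X_k$ agree when
\[
-\partial_tu_{\tau,t}^k=-\Lambda u_{\tau,t}^k+L^\circ_{\tau,t}F_\tau^k(z_t)+2w_{\tau,t}v_t,\qquad u_{\tau,T}^k=G^\circ_\tau F_\tau^k(z_T).
\]
Solving this equation and comparing with \eqref{reduced} gives $\chi(t)\cdot u_{t,t}=\alpha_t$. By \eqref{minimizer}, $\psi_t[\Theta_{t,t}](i)=S(\kappa\alpha_t)=\pi_t(i)$. Lemma \ref{char} completes the proof.
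\end{proof}

\begin{lemma}\label{three}
Let $n=1$ and $F_\tau=S$. Let $(a^\circ,b^\circ)$ solve \eqref{abt} with coefficients $(\kappa,\Lambda,L^\circ,G^\circ,w)$, and suppose that $b^\circ_0<0$. Then there are at least three equilibria from every $\rho$ in a neighborhood of $\upsilon$.
\end{lemma}

\begin{proof}
With the terminal condition $z_T=\xi\in\R$, system \eqref{reduced} is a backward Volterra system with globally Lipschitz nonlinearities. It has a unique solution, and $\phi(\xi)=z_0$ is continuous in $\xi$. Since
\[
\phi(\xi)=e^{\Lambda T}\xi-\int_0^Te^{\Lambda t}v_t\,dt
\]
and $|v|\le\e$, we have $\phi(\xi)\to\pm\infty$ as $\xi\to\pm\infty$. For small $|\xi|$ the solution is $\xi(a^\circ,b^\circ)$, so $\phi(\xi)=\xi b_0^\circ$. Thus $\phi(\xi_0)<0<\phi(-\xi_0)$ for some $\xi_0>0$.

Since $Z(\upsilon)=0$, for $\rho$ near $\upsilon$ the value $Z(\rho)$ is taken by $\phi$ in each of the intervals $(-\infty,-\xi_0)$, $(-\xi_0,\xi_0)$ and $(\xi_0,\infty)$. The three solutions have the same $z_0$ and different $z_T$, so their controls differ. They are equilibria by Lemma \ref{reduce}.
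\end{proof}

\subsection{Non-uniqueness beyond the Critical Horizon}

Recall that a map $\Phi:\cP\to\cM$ is \emph{Lasry--Lions monotone} if $\ip{\rho-\tilde\rho}{\Phi(\rho)-\Phi(\tilde\rho)}\ge0$ for all $\rho,\tilde\rho$.

\begin{theorem}\label{sharp}
Fix $\beta$, a profile $(\kappa,\lambda,L,G,\omega)$ and a horizon $T>T^*$. Suppose that, for some $c>0$,
\begin{equation}\label{nondeg}
\omega(x,y)\ge c(x-y),\qquad0\le y\le x\le T.
\end{equation}
Then among the models with this $\beta$, this profile and this horizon there are
\begin{itemize}
\item[\rm(i)] a four-state model with at least three equilibria from every initial law near the uniform law;
\item[\rm(ii)] a finite-state model in which every $\bar f_{\tau,t}$ and every $g_\tau$ is Lasry--Lions monotone, and which has a continuum of equilibria from the uniform law.
\end{itemize}
In particular, this applies whenever $\omega$ is a positive constant.
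\end{theorem}

\begin{proof}
\emph{Step 1: the coefficients.} Take $\sigma$ from Lemma \ref{tune}. We claim that, for some $\delta\in(0,1)$, there are smooth functions with
\[
0\le L^\circ\le L,\qquad0\le G^\circ\le G,\qquad0\le w\le(1-\delta)\omega,\qquad w_{t,t}=0,
\]
such that the solution of \eqref{abt} for $(\kappa,\lambda,L^\circ,G^\circ,w)$ has $b_0<0$. Indeed, extend the functions continuously and mollify $(\sigma L-\delta)^+$, $(\sigma G-\delta)^+$ and $((1-\delta)\omega-\delta)^+$ at a sufficiently small scale. Multiply the last one by a smooth cutoff that vanishes for $s=\tau$ and equals one for $s-\tau\ge\delta$. By continuous dependence, the resulting $b_0$ tends to $b^\sigma(T)<0$ as $\delta\to0$.

Fix these functions. In Section \ref{sec:family} take $\ell_{\tau,t}=\Lambda w_{\tau,t}-\partial_tw_{\tau,t}$ and $\ell_\tau=w_{\tau,T}$. Then $W=w$ and $W_{t,t}=0$, so the two meanings of $w$ agree.

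\emph{Step 2: the profile.} Only \eqref{P3} remains to be checked. For any $\pi$ and $\nu$, put $R_{\tau,s}=J_{\tau,s}(\pi;\nu)-\frac12w_{\tau,s}Y$. By \eqref{back} and \eqref{action},
\[
R_{\tau,s}=\int_s^TP_{s,t}^\pi\Big(L^\circ_{\tau,t}\Phi_\tau(\nu_t)+\beta(t-\tau)\frac{\pi_t^2}{2\kappa}+w_{\tau,t}\pi_tX\Big)dt+G^\circ_\tau P_{s,T}^\pi\Phi_\tau(\nu_T).
\]
From \eqref{F} and $|\pi|\le\e$ we get $\|R_{s,s}\|\le C\e$ and $\|R_{\tau,s}-R_{s,s}\|\le C\e(s-\tau)$, with $C$ independent of $n,\e,F,\pi,\nu$. Since $J_{s,s}=R_{s,s}$ and $|1-\beta(s-\tau)|\le C(s-\tau)$,
\[
\osc\big(J_{\tau,s}-\beta(s-\tau)J_{s,s}\big)\le(1-\delta)\omega_{\tau,s}+C'\e(s-\tau).
\]
By \eqref{nondeg}, this is at most $\omega_{\tau,s}$ once $C'\e\le\delta c$. We assume this from now on.

\emph{Step 3: proof of {\rm(i)}.} Take $n=1$ and $F_\tau=S$, which satisfies \eqref{F}. For small $\e$, the inequality $b_0<0$ of Step 1 persists when $\lambda$ is replaced by $\Lambda$. Lemma \ref{three} applies.

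\emph{Step 4: a monotone interaction.} We let each date steer its own blocks of states, and couple them to the other blocks by a skew-symmetric matrix. Let $n\ge2$, $\Delta=T/(n-1)$, $t_k=(k-1)\Delta$ and
\[
\chi_k(t)=\Big(1-\frac{|t-t_k|}\Delta\Big)^+,\qquad\zeta_k(t)=\min\Big\{1,\Big(2-\frac{|t-t_k|}\Delta\Big)^+\Big\}.
\]
Then $\zeta_k=1$ on the support of $\chi_k$, and at each $t$ at most four of the $\zeta_k(t)$ are nonzero. The matrix $A_\tau(k,j)=\zeta_k(\tau)-\zeta_j(\tau)$ is skew-symmetric with entries in $[-1,1]$. Its Euclidean operator norm is therefore at most $n$.

For $\eta\in(0,1/n]$ choose a $C^1$ function $\varphi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\eta,\infty)$, and satisfies $|r\varphi'(r)|\le\eta$. This is possible because $1/r$ is not integrable at zero. For $0\le\gamma\le\gamma_1:=(1+2n\eta)^{-1}$, put
\[
F_\tau(z)=\gamma\big(\varphi(\|z\|_2)A_\tau z-n\eta z\big).
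\]
Its Jacobian is $\gamma(\varphi A_\tau+E-n\eta I)$, where $E=\varphi'(\|z\|_2)A_\tau zz^\top/\|z\|_2$ has operator norm at most $n\eta$. So the entries of the Jacobian lie in $[-1,1]$, which gives the last condition in \eqref{F}. The first two hold when $\eta$ is small in terms of $n$ and $\e$, because $\varphi(\|z\|_2)\|z\|_1\le\sqrt n\,\eta$ and $A_\tau$ is Lipschitz in $\tau$.

The symmetric part of the Jacobian is negative semidefinite. With $z=Z(\rho)$ and $\tilde z=Z(\tilde\rho)$, it follows that
\[
\ip{\rho-\tilde\rho}{\Phi_\tau(\rho)-\Phi_\tau(\tilde\rho)}=-(z-\tilde z)\cdot\big(F_\tau(z)-F_\tau(\tilde z)\big)\ge0.
\]
Thus every $\bar f_{\tau,t}$ and $g_\tau$ is monotone. Since $\sum_k\chi_k\zeta_k=1$, for $z$ near zero we have
\begin{equation}\label{linear}
\chi(t)\cdot F_t(z)=\gamma\sum_jz^j-\gamma\sum_j\big(\zeta_j(t)+n\eta\chi_j(t)\big)z^j.
\end{equation}

\emph{Step 5: proof of {\rm(ii)}.} For $\alpha\in C[0,T]$ define
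\begin{gather*}
z_s=\kappa\int_0^se^{-\Lambda(s-r)}\alpha_r\chi(r)\,dr,\qquad
y_s=e^{\Lambda(T-s)}-\kappa\int_s^Te^{\Lambda(r-s)}\alpha_r\,dr,\\
N_{t,s}=\sum_j\big(\zeta_j(t)+n\eta\chi_j(t)\big)z_s^j.
\end{gather*}
Since $\int_0^T\chi_j\le\Delta$, we have $|N_{t,s}|\le5\kappa\Delta\|\alpha\|_\infty$. Consider the following affine equation for $\alpha$:
\begin{equation}\label{aux}
\alpha_t=\gamma e^{-\Lambda(T-t)}G_t^\circ(y_T-N_{t,T})
+\int_t^Te^{-\Lambda(s-t)}\big(\gamma L^\circ_{t,s}(y_s-N_{t,s})+2\kappa w_{t,s}\alpha_s\big)ds.
\end{equation}
Without the terms $N$, it says that $(\alpha,y)$ solves \eqref{abt} for $(\kappa,\Lambda,\gamma L^\circ,\gamma G^\circ,w)$. That equation has the form $(I-\mathcal V)\alpha=\alpha^0$, where $\mathcal V$ is a Volterra operator. Its kernel and $\alpha^0$ are bounded uniformly for $\gamma\in[0,1]$ and $\Lambda\in[\lambda,\lambda+1]$, so $(I-\mathcal V)^{-1}$ is uniformly bounded as well.

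The terms $N$ add an operator of norm $O(1/n)$ on $C[0,T]$. For large $n$, a Neumann series therefore gives a unique solution of \eqref{aux}. It is continuous in $\gamma$ and within $O(1/n)$ of the solution without $N$.

At $\gamma=0$ we have $\alpha=0$ and $y_0=e^{\Lambda T}>0$. At $\gamma=\gamma_1$, Step 1 shows that $y_0<0$ if $1/n$, $n\e$ and $n\eta$ are small enough. Choose first $n$, then $\e$, then $\eta$, so that this and all earlier requirements hold. By continuity, $y_0=0$ for some $\gamma\in(0,\gamma_1)$. Fix this $\gamma$.

Now $y$ and $\sum_jz^j$ both solve $\dot y=-\Lambda y+\kappa\alpha$ with initial value zero, so they coincide. Also $\alpha\not\equiv0$, because $y_T=1$. By \eqref{linear} and \eqref{aux}, the pair $(\xi\alpha,\xi z)$ solves \eqref{reduced} for all small $|\xi|$, and $\xi z_0=0=Z(\upsilon)$. By Lemma \ref{reduce}, the distinct strategies $\pi_t(i)=\xi\kappa\alpha_t$ are all equilibria from $\upsilon$.
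\end{proof}

\section{Non-exponential Discounting}\label{sec:disc}

The costs in Theorem \ref{sharp} may depend on the decision date in a general way. We now let them depend on it only through $\beta$. Throughout this section, $\beta$ is positive and has \emph{decreasing impatience}, in the sense that
\begin{equation}\label{DI}
\Xi(x,r):=\beta(x+r)-\beta(x)\beta(r)\ge0,\qquad x,r\ge0.
\end{equation}
Every log-convex $\beta$ satisfies \eqref{DI}. This covers exponential and hyperbolic discounting.

We call a model \emph{$\beta$-discounted with constants} $(\kappa,\lambda,L_0,G_0,K_f,K_g)$ if \eqref{sens} and \eqref{P1} hold, if
\[
\bar f_{\tau,t}=\beta(t-\tau)f_t^0,\qquad g_\tau=\beta(T-\tau)g^0,
\]
and if, for all $t,\rho,\tilde\rho,\pi$,
\begin{align*}
\osc(f_t^0(\rho)-f_t^0(\tilde\rho))&\le L_0\tv{\rho-\tilde\rho},&\osc(f_t^0(\rho)+\Psi_t^\pi)&\le K_f,\\
\osc(g^0(\rho)-g^0(\tilde\rho))&\le G_0\tv{\rho-\tilde\rho},&\osc(g^0(\rho))&\le K_g.
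\end{align*}
To these constants we attach the profile with $L(x,y)=L_0\beta(x-y)$, $G(x)=G_0\beta(x)$ and
\begin{equation}\label{discprofile}
\omega(x,y)=K_f\int_0^ye^{-\lambda r}\,\Xi(x-y,r)\,dr+K_ge^{-\lambda y}\,\Xi(x-y,y).
\end{equation}

\begin{theorem}\label{disc}
Let $\beta>0$ satisfy \eqref{DI}. Suppose that $K_f>0$, and that $K_g>0$ or $G_0=0$. Let $T^*$ be the critical horizon of the profile above.
\begin{itemize}
\item[\rm(i)] If $T<T^*$, every $\beta$-discounted model with these constants has a unique equilibrium from every initial law.
\item[\rm(ii)] If $T>T^*$, some four-state $\beta$-discounted model with these constants has at least three equilibria from every initial law near the uniform law.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{cost}, the difference $J_{\tau,s}-\beta(s-\tau)J_{s,s}$ equals
\[
\int_s^T\Xi(s-\tau,t-s)P_{s,t}^\pi\big(f_t^0(\nu_t)+\Psi_t^\pi\big)dt+\Xi(s-\tau,T-s)P_{s,T}^\pi g^0(\nu_T).
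\]
Lemma \ref{mixing} gives \eqref{P3} with the kernel \eqref{discprofile}. Since \eqref{P2} is immediate, Theorem \ref{main} applies.

(ii) Since $T^*<\infty$, we have $L_0+G_0>0$, so Lemma \ref{tune} provides $\sigma$. In Section \ref{sec:family} take $n=1$, $F_\tau=S$, $L^\circ=\sigma L$, $G^\circ=\sigma G$ and, for $\delta\in(0,1)$,
\[
\ell_{\tau,t}=(1-\delta)K_f\beta(t-\tau),\qquad\ell_\tau=(1-\delta)K_g\beta(T-\tau).
\]
Here $\Phi_\tau=\Phi$ does not depend on $\tau$. The costs therefore have the discounted form, with
\[
f_t^0=\tfrac12(1-\delta)K_fY+\sigma L_0\Phi,\qquad g^0=\tfrac12(1-\delta)K_gY+\sigma G_0\Phi,
\]
and they have the required Lipschitz constants. The kernel $w$ is $1-\delta$ times \eqref{discprofile}, with $\Lambda$ in place of $\lambda$. By continuous dependence, the hypothesis of Lemma \ref{three} holds for all small $\delta$ and $\e$. Finally,
\begin{align*}
\osc(f_t^0(\rho)+\Psi_t^\pi)&\le(1-\delta)K_f+L_0\e+\frac{\e^2}{2\kappa}+2\e\max_s|W_{s,s}|,\\
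\osc(g^0(\rho))&\le(1-\delta)K_g+G_0\e,
\end{align*}
and $W$ is bounded uniformly in $\e$. For fixed $\delta$ and small $\e$, the right sides are at most $K_f$ and $K_g$.
\end{proof}

We next decide when the critical horizon is infinite. The proof follows the characteristic-equation method for positive solutions of delay and integro-differential equations; see \cite{GL,Philos}.

\begin{theorem}\label{laplace}
Let $\beta>0$ satisfy \eqref{DI}, and let $L_0,K_f>0$ and $G_0=K_g=0$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] On every finite horizon, every $\beta$-discounted model with these constants has a unique equilibrium from every initial law.
\item[\rm(b)] There is a real number $z<2\lambda$ such that
\begin{equation}\label{criterion}
\frac{\kappa L_0}{2\lambda-z}\int_0^\infty e^{-zx}\beta(x)\,dx
+2\kappa K_f\int_0^\infty\!\!\int_0^\infty e^{-zx-\lambda r}\,\Xi(x,r)\,dr\,dx\le1.
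\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{disc}, (a) is equivalent to $T^*=\infty$. For fixed $r$, the kernel $\omega(x,x-r)$ increases, as $x\to\infty$, to
\[
\omega_\infty(r)=K_f\int_0^\infty e^{-\lambda s}\,\Xi(r,s)\,ds\in[0,\infty].
\]
With $z=2\lambda-\kappa p_*$, condition (b) says that some $p_*\in(0,\infty)$ satisfies
\begin{equation}\label{pstar}
\int_0^\infty e^{(\kappa p_*-2\lambda)r}\big(L_0\beta(r)+2\kappa p_*\,\omega_\infty(r)\big)dr\le p_*.
\end{equation}

Assume \eqref{pstar}. Put $\bar b(x)=e^{(\lambda-\kappa p_*)x}$ and $\bar a=p_*\bar b$. Then $\bar b'=\lambda\bar b-\kappa\bar a$, and $(\bar a,\bar b)$ satisfies the first equation of \eqref{ab} with ``$\ge$'' in place of ``$=$''. Suppose that $T^*<\infty$, and let $c=\max_{[0,T^*]}b/\bar b\ge1$ be attained at $x_0$. The comparison principle gives $a\le c\bar a$ on $[0,T^*]$. Hence $e^{-\lambda x}(b-c\bar b)$ is nondecreasing there. But it vanishes at $x_0$ and is negative at $T^*$, a contradiction.

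Conversely, assume $T^*=\infty$. Then $b>0$ and $p=a/b\ge0$ on $[0,\infty)$, and
\[
B(x):=e^{-\lambda x}b(x)=\exp\Big(-\kappa\int_0^xp\Big)
\]
is nonincreasing. The first equation of \eqref{ab} becomes
\begin{equation}\label{peq}
p(x)=\int_0^xe^{-2\lambda r}\big(L_0\beta(r)+2\kappa\,\omega(x,x-r)p(x-r)\big)\frac{B(x-r)}{B(x)}\,dr.
\end{equation}
Keeping only the first term and $r\in[2,3]$, we find $c>0$ with
\[
-B'(x)=\kappa p(x)B(x)\ge cB(x-2),\qquad x\ge3.
\]
In particular $p(x)\ge c/\kappa$ for $x\ge3$. Integration over $[x,x+1]$ gives $B(x)\ge cB(x-1)$, that is, $\kappa\int_{x-1}^xp\le\log(1/c)$. Therefore $p_*:=\liminf_{x\to\infty}p(x)$ lies in $(0,\infty)$. For fixed $r$ we have $\liminf_{x\to\infty}B(x-r)/B(x)\ge e^{\kappa p_*r}$. Fatou's lemma in \eqref{peq} now yields \eqref{pstar}.
\end{proof}

\begin{example}
For $\beta(x)=e^{-rx}$ with $r\ge0$ we have $\Xi=0$, and (b) reduces to
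\[
\kappa L_0\le(\lambda+r/2)^2.
\]
So a large enough exponential discount gives uniqueness on all horizons, even without mixing. For the hyperbolic discount $\beta(x)=(1+kx)^{-\gamma}$ with $k,\gamma>0$, the first integral in \eqref{criterion} diverges for every $z<0$. If $\lambda=0$, condition (b) therefore fails, however large $k$ and $\gamma$ are and however small $L_0>0$ is. In that case every sufficiently long horizon carries a four-state model with at least three equilibria.
\end{example}

\section{Concluding Remarks}\label{sec:end}

Under Assumptions (A), (B) and (C), the smallness condition of \cite{MY} is not needed for existence, and for uniqueness it can be replaced by $T<T^*$. No longer horizon is possible for profiles satisfying \eqref{nondeg}, or for the discounted classes of Theorem \ref{disc}.

Some questions remain open. We make no claim about uniqueness at $T=T^*$. The monotone models of Theorem \ref{sharp}(ii) use many states and are not of discounted form, so we have not determined the sharp horizon for models that are both monotone and $\beta$-discounted. It would also be of interest to allow rates that are unbounded or depend on the distribution.

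\begin{thebibliography}{99}

\bibitem{BF} M. Bardi and M. Fischer, On non-uniqueness and uniqueness of solutions in finite-horizon mean field games, arXiv:1707.00628.

\bibitem{BW} E. Bayraktar and Z. Wang, On time-inconsistency in mean field games, arXiv:2312.07770.

\bibitem{BWYZ} E. Bayraktar, Z. Wang, X. Yu and K. Zhang, Equilibrium for time-inconsistent mean field games: a systematic analysis via entropy regularization, arXiv:2605.14363.

\bibitem{CF} A. Cecchin and M. Fischer, Probabilistic approach to finite state mean field games, arXiv:1704.00984.

\bibitem{CC} M. Cirant and E. Continelli, Uniqueness of solutions to MFG systems with large discount, arXiv:2510.09280.

\bibitem{Dob} R. L. Dobrushin, Central limit theorem for nonstationary Markov chains I, \emph{Theory Probab. Appl.} 1 (1956), 65--80.

\bibitem{EL} I. Ekeland and A. Lazrak, The golden rule when preferences are time inconsistent, \emph{Math. Financ. Econ.} 4 (2010), 29--55.

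\bibitem{GMS} D. A. Gomes, J. Mohr and R. R. Souza, Continuous time finite state mean field games, \emph{Appl. Math. Optim.} 68 (2013), 99--143.

\bibitem{GL} I. Gy\H{o}ri and G. Ladas, \emph{Oscillation Theory of Delay Differential Equations}, Clarendon Press, Oxford, 1991.

\bibitem{HL} B. Hajek and M. Livesay, On non-unique solutions in mean field games, arXiv:1903.05788.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--251.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{MY} H. Mei and G. Yin, Time-inconsistent problems for controlled Markov chains with distribution-dependent costs: equilibrium solutions, arXiv:1909.11584 (the version referred to here). Journal version: Controlled Markov chains with non-exponential discounting and distribution-dependent costs, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), article 5.

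\bibitem{MZ} H. Mei and C. Zhu, Closed-loop equilibrium for time-inconsistent McKean--Vlasov controlled problem, arXiv:2002.06952.

\bibitem{Philos} Ch. G. Philos, Positive solutions of integrodifferential equations, \emph{J. Appl. Math. Stochastic Anal.} 6 (1993), 55--68.

\bibitem{Qian} H. Qian, Time inconsistent linear quadratic optimal control for mean field games in Hilbert spaces, arXiv:2611.17180.

\bibitem{Strotz} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econom. Stud.} 23 (1955), 165--180.

\bibitem{WZ} Z. Wang and Z. Zhou, Existence of relaxed equilibrium for time-inconsistent mean field games: a set-valued fixed point approach, arXiv:2608.24016.

\bibitem{Wells} J. Wells, Differentiable functions on $c_0$, \emph{Bull. Amer. Math. Soc.} 75 (1969), 117--118.

\bibitem{YAB} J. Yan, U. Ayd{\i}n and T. Ba\c{s}ar, Horizon-independent contraction for continuous-time discounted regularized mean-field games, arXiv:2608.27723.

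\bibitem{Yong} J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, \emph{Math. Control Relat. Fields} 2 (2012), 271--329.

\end{thebibliography}
\end{document}
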